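\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\OPT}{L_{OPT}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{\LARGE \bf Cloud Brokers under Quantized Billing Cycles: Smaller Competitive Ratios without Concavity, and the Limits of Demand Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud broker buys virtual machines (VMs) that cost $1$ and last $\tau$ slots, and raises its price when it chooses not to serve all the demand. For the resulting loss, Saha and Pasumarthy stated the competitive ratio $1+\min(1,p(\tau-w))$, where $p$ bounds the marginal revenue and $w<\tau$ is the prediction window. We consider whole VMs and any revenue function, concave or not, whose marginal lies in $[0,p]$, where $1/\tau<p\le1$. Without prediction, we give a randomized algorithm with an explicit ratio below $e/(e-1)$ against an oblivious adversary. This ratio is exactly optimal whenever $1/p$ is an integer. We also give a deterministic algorithm, which solves an offline problem in each slot, whose ratio is the $\tau$-step Fibonacci constant $\varphi_\tau<2$. Without prediction, this is the best deterministic bound in terms of $\tau$ alone. The stated gain from prediction turns out to be false in general: as $p\tau\to\infty$, the best deterministic ratio tends to $2$ for all $w<\tau$. With randomization and exact prediction, we prove the ratio $1+(\tau-1/p)/(w+1)$ for every window length.
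\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

Cloud customers adjust the number of virtual machines (VMs) they hold as their workload changes, usually without knowing how long a change will last. Competitive analysis measures the cost of this ignorance by comparing an online policy with the best policy in hindsight. This paper studies how small that cost can be made for a reseller of VMs, and how much a demand forecast reduces it.

\subsection{Quantized Billing Cycles and the Cloud Broker}

Under Quantized Billing Cycles (QBC), a provider charges for a full cycle of $\tau$ slots however briefly the VM is used. A cloud broker buys VMs on these terms and bills its own users slot by slot. When demand exceeds its stock, it can buy more VMs, which may soon be idle. It can also raise its price until demand falls, which sacrifices revenue. Its \emph{loss} is the money spent on VMs plus the revenue sacrificed. This model is due to Saha and Pasumarthy \cite{SP}.

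Throughout, a VM costs $1$ and the marginal revenue per slot lies in $[0,p]$, where $1/\tau<p\le1$. Our $p$ is the parameter $p_M$ of \cite{SP}. The broker may also know the demand in the next $w$ slots.

\subsection{Existing literature and our contribution}

Theorem 1 of \cite{SP} states that, for $w<\tau$, a deterministic breakeven algorithm has competitive ratio
\begin{equation}\label{eq:SP}
1+\min\bigl(1,\;p(\tau-w)\bigr).
\end{equation}
The closest other work is by Wang, Li and Liang \cite{WLL}. They treat several expiring reservations when every unserved unit of demand has the same cost. For reservations without a usage fee, as here, their ratios are $2$ (deterministic) and $e/(e-1)$ (randomized). These are the constants of classical ski rental \cite{KMRS,KMMO} and of the Bahncard problem with a full discount \cite{Fl,KKR}. They are optimal as bounds that hold for all $\tau$ and $p$ together.

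Sharper results exist for related problems. Hartline, Johnsen and Shah \cite{HJS} solve ski rental with a finite horizon and one purchase. Hu, Luo and Xu \cite{HLX} treat several pairs of skis that never expire. Lu, Chen and Andrew \cite{LCA} quantify the value of prediction when servers are switched on and off. The broker's problem differs in having overlapping cycles and a value for each VM that depends on how many others are active.

We make three contributions. VMs are bought in whole units, as in the algorithm of \cite{SP}, and revenue need not be concave.

\begin{itemize}
\item[\textbf{1.}] \emph{Randomized ratio.} Put $n=\tau-1/p$. Without prediction we achieve
\begin{equation}\label{eq:kappa}
\kappa(n)=\frac{1}{1-\max\limits_{0\le y\le p}ny(1-y)^n}<\frac{e}{e-1}.
\end{equation}
When $w=0$ and $1/p$ is an integer, no algorithm does better.

\item[\textbf{2.}] \emph{Deterministic ratio.} Let $\varphi_\tau\in(1,2)$ solve $\sum_{i=1}^{\tau}\varphi^{-i}=1$. Without prediction we achieve $\min(\varphi_\tau,p\tau)$. For $w=0$ this is optimal when $p(\tau+1)\le2$, and also in the limit $p\to1$.

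\item[\textbf{3.}] \emph{Value of prediction.} For all $w<\tau$, the best deterministic ratio tends to $2$ as $p\tau\to\infty$. If $w<\tau$ and $\tau\ge3\lceil1/p\rceil-1$, even a randomized algorithm has ratio at least $6/5$. Thus no algorithm attains \eqref{eq:SP} for all parameters. We prove instead the randomized ratio $1+n/(w+1)$, valid for every $w\ge0$.
\end{itemize}

The first two ratios are strictly below \eqref{eq:SP} wherever \eqref{eq:SP} equals $2$. The first is below it whenever $p(\tau-w)\ge1/(e-1)$. Elsewhere \eqref{eq:SP} can be smaller than our bounds, but it is not a valid guarantee, as the first example below shows.

\section{Problem Formulation}

\subsection{Motivating Example}

In slot $t$, the algorithm of \cite{SP} adds up the revenue that one more VM would bring in slots $t+w-\tau+1,\dots,t+w$. While this sum is at least $1$, it buys a VM and also credits that VM to the past slots of this range. Two inputs show what a better algorithm must handle.

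\smallskip\noindent\textit{Case 1 (Buying too early):}
Let $\tau=12$ and $w=11$. When the actual demand is $d^*$, let the price $0.26-0.01\,d/d^*$ reduce it to $d$. Then $p=0.26$, and \eqref{eq:SP} equals $1.26$. Let $d^*=1$ in slots $12,\dots,19$ and $d^*=0$ elsewhere, so that each busy slot is worth $1/4$.

The algorithm buys in slot $4$, when it first sees four busy slots. That VM ends with slot $15$, so the algorithm buys again in slot $8$. Its loss is $2$, while one VM bought in slot $12$ gives loss $1$. This contradicts Theorem 1 of \cite{SP}. It also contradicts their Lemma 1, which says that the algorithm buys no more VMs than the optimum.

\smallskip\noindent\textit{Case 2 (Looking at one VM at a time):}
Let $w=0$ and $\tau=2m+2$ with $m\ge2$. Let the demand be a large integer $D$ in slots $1,\dots,m$ and zero afterwards. Let the marginal revenue at $d$ be $0.9-0.2d$ on $[0,1]$, $2/\tau$ on $(1,2]$, and $0.4$ on $(2,D]$. The jumps can be smoothed. The price, which is the average revenue, decreases strictly in $d$. Taking it to be a function of $d/d^*$ gives a demand function allowed in \cite{SP}.

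The algorithm never buys a second VM, since that VM is worth at most $2m/\tau<1$. It therefore loses at least $0.4(D-2)m$, while the optimum loses at most $D$. So without concavity its ratio grows linearly with $\tau$.

\subsection{Quantitative Modeling}

Let $d_t^*\ge0$ be the demand in slot $t$ at the nominal price $\gamma^*$. Let $g(d_t^*,d)$ be the price that reduces it to $d$. A broker with $x<d_t^*$ active VMs charges $g(d_t^*,x)$ and has \emph{demand loss}
\[
F_t(x)=\gamma^*d_t^*-x\,g(d_t^*,x).
\]
For $x\ge d_t^*$ it charges $\gamma^*$, and $F_t(x)=0$. Purchases thus determine prices, and we describe algorithms by their purchases alone.

A \emph{schedule} buys $v_t\in\{0,1,2,\dots\}$ VMs in slot $t$. The numbers of active VMs before and after this purchase are
\[
x_t^-=\sum_{i=t-\tau+1}^{t-1}v_i,\qquad x_t=x_t^-+v_t.
\]
Purchases and losses with time index at most $0$ are zero. The objective, as in problem OP2 of \cite{SP}, is to minimize
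\[
L=\sum_{t=1}^{T}\bigl(v_t+F_t(x_t)\bigr).
\]
Its minimum over all schedules is $\OPT$.

An algorithm with window $w$ chooses $v_t$ knowing $F_1,\dots,F_{t+w}$. It is \emph{fully online} if $w=0$. It is $c$-competitive if $\mathbb E[L]\le c\,\OPT$ for every input fixed in advance. Our algorithms do not need to know $T$. Our lower bounds hold even if $T$ is known, since their inputs can be padded with empty slots to a common length.

\subsection{Properties and Assumptions}\label{sec:assume}

We assume only that $F_t$ vanishes from some integer $D_t$ onwards, and that
\begin{equation}\label{eq:assume}
0\le r_{t,j}:=F_t(j-1)-F_t(j)\le p\qquad(j\ge1).
\end{equation}
Thus $F_t(x)=\sum_{j>x}r_{t,j}$. In \cite{SP} the marginal revenue lies in $[p_m,p_M]$ with $1/\tau<p_m\le p_M<1$. This implies \eqref{eq:assume} with $p=p_M$ and $D_t=\lceil d_t^*\rceil$.

Our lower bounds use only \emph{unit demands}. A unit demand of weight $r\in[0,p]$ has $F_t(0)=r$ and $F_t(x)=0$ for $x\ge1$.

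These lower bounds also apply to the demand functions of \cite{SP}. For $p<1$ and small $\epsilon>0$, fix
\[
g(d^*,d)=p\,(1-\epsilon d/d^*),\qquad\gamma^*=(1-\epsilon)p.
\]
Its marginal revenue ranges over $[(1-2\epsilon)p,\,p]$, so it meets the assumptions of \cite{SP}. The demand $d^*=r/p$ gives a unit demand of weight $(1-\epsilon)r$. Scaling all weights by $1-\epsilon$ multiplies the loss of any schedule by a factor in $[1-\epsilon,1]$. Hence each lower bound holds for this one known demand function, up to the factor $1-\epsilon$.

\section{Online Optimization Problem}

\subsection{Ski-Rental Problem}

In ski rental one pays a small recurring cost until one decides to make a single purchase. Here the recurring cost is the demand loss. There are now many purchases with different expiry times, so we need a way to compare the purchases of two schedules.

Buy the VMs of each slot one after another. The \emph{height} of a VM is the number of active VMs just after it is bought. The VMs bought in slot $t$ have heights $x_t^-+1,\dots,x_t$.

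\head{Proposition 1:} Let $v$ and $v^*$ be any schedules, and let $x_t^*$ be the number of active VMs of $v^*$. Call a VM that $v$ buys in slot $t$ \emph{low} if its height is at most $x_t^*$. Then $v$ buys at most $\sum_tv_t^*$ low VMs.

\head{Proof:} Take the last low VM, bought in slot $t$ at height $h\le x_t^*$. Every low VM bought in $(t-\tau,t]$ is among the $h$ VMs active just after this purchase. So there are at most $x_t^*$ of them, which is the number of VMs that $v^*$ buys in $(t-\tau,t]$. Repeat with the last low VM bought in or before slot $t-\tau$. The resulting intervals are disjoint and contain all low purchases. \hfill$\square$

\subsection{Fully Online Algorithms}

\head{A randomized algorithm.} The maximum in \eqref{eq:kappa} is attained at $y=\min(p,1/(n+1))$. It is at most $(n/(n+1))^{n+1}<1/e$. With $n=\tau-1/p>0$ and this $y$, put
\begin{equation}\label{eq:const}
\begin{gathered}
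c=\kappa(n),\qquad\beta=c-1,\\
\mu=cy\bigl(1+n\ln(1-y)\bigr),\qquad\bar P=1-\mu/p.
\end{gathered}
\end{equation}
Lemma 2 in the appendix shows that $0<\bar P\le1$.

Algorithm \ref{alg:rand} draws one uniform seed from $(0,1]$ at the start. It simulates the schedule of every seed $u$ and executes the schedule of the seed drawn. In slot $t$ it uses
\[
U_j(P)=\{u\in(0,P]:x_t^-(u)<j\},\quad s_j(P)=\frac{|U_j(P)|}{\beta+P},
\]
where $|\cdot|$ denotes length. If all seeds up to $P$ are raised to level $j$, then $U_j(P)$ is the set of seeds that buy a VM of height $j$.

\begin{algorithm}[t]
\textbf{1.} Set $a=0$ and $Q=\bar P$.

\textbf{2.} While $a<D_t$, do Steps 3--5, writing
\[
S_k(P)=\sum_{j=a+1}^{k}\bigl(r_{t,j}-s_j(P)\bigr),\qquad a<k\le D_t.
\]

\textbf{3.} \quad Take the largest $P\in[0,Q]$ with $\max_kS_k(P)\ge0$.

\textbf{4.} \quad Take the largest $k$ that maximizes $S_k(P)$.

\textbf{5.} \quad Set $P_j=P$ for $a<j\le k$. Then set $a=k$, $Q=P$.

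\textbf{6.} For each seed $u$, buy enough VMs to make
\[
x_t(u)=\max\bigl(x_t^-(u),\,\#\{j:P_j\ge u\}\bigr).
\]
\caption{Randomized fully online algorithm, slot $t$}
\label{alg:rand}
\end{algorithm}

Step 3 is well defined because $s_j$ is continuous and $s_j(0)=0$. The functions $x_t^-(\cdot)$ are step functions whose breakpoints are earlier thresholds. After multiplication by $\beta+P$, Step 3 involves only piecewise linear inequalities. The number of arithmetic operations is therefore polynomial in $T+\sum_tD_t$.

A single random seed is also used in \cite{KKR,WLL}. The denominator $\beta+P$ adapts the primal-dual ski-rental update of \cite{BJN}. Giving consecutive levels a common threshold resembles pooling in isotonic regression. It lets valuable high levels pay for a poor level below them, which is what Case 2 requires.

\head{Theorem 1:} Under \eqref{eq:assume}, Algorithm \ref{alg:rand} is $\kappa(\tau-1/p)$-competitive.

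\head{Proof:} See Appendix A.

\smallskip
The optimization problem of \cite{SP} permits real-valued purchases. In that setting, concavity removes the need for randomness.

\head{Corollary 1:} Suppose purchases may be real, and each $F_t$ is convex on $\mathbb R_+$ with slopes in $[-p,0]$ and vanishes from $D_t$ onwards. For every $\delta>0$ there is a deterministic fully online algorithm with loss at most $\kappa(n)(\OPT+\delta T)$, where $\OPT$ is now the real-valued optimum.

\head{Proof:} Run Algorithm \ref{alg:rand} on the losses $F_t(\delta x)/\delta$, which satisfy \eqref{eq:assume}, and buy $\delta\int_0^1v_t(u)\,du$. By Jensen's inequality and Theorem 1, the loss is at most $\kappa(n)$ times that of the best schedule buying multiples of $\delta$. Rounding each optimal purchase up to such a multiple adds at most $\delta T$. \hfill$\square$

\head{A deterministic algorithm.} Algorithm \ref{alg:det} treats a multiple of the current offline optimum as a budget and buys as many VMs as the budget allows. The offline optimum can be computed by dynamic programming over the last $\tau-1$ purchases. We do not claim a polynomial running time for it.

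\begin{algorithm}[t]
\textbf{1.} Compute the optimal loss $G_t$ for the input $F_1,\dots,F_t$.

\textbf{2.} Let $L_{t-1}$ be the algorithm's loss in slots $1,\dots,t-1$.

\textbf{3.} Buy the largest integer number $v\ge0$ of VMs such that
\[
L_{t-1}+v+F_t(x_t^-+v)\le\varphi_\tau G_t.
\]
\caption{Deterministic fully online algorithm, slot $t$}
\label{alg:det}
\end{algorithm}

\head{Theorem 2:} Under \eqref{eq:assume}, Step 3 of Algorithm \ref{alg:det} always has a solution. Hence the algorithm is $\varphi_\tau$-competitive. The policy that never buys is $p\tau$-competitive.

\head{Proof:} See Appendix B.

\subsection{Partial Online Algorithm}

Given a window $w$, cut time into blocks of $w+1$ slots with a uniformly random offset. The first and last blocks may be shorter. At the start of a block all its demand is known. Compute an optimal schedule for that block alone, starting with no VMs, and make those purchases.

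Averaging over offsets is the idea of Averaging Fixed Horizon Control \cite{LLWA}. Under QBC it gives the following bound.

\head{Theorem 3:} Under \eqref{eq:assume}, for every $w\ge0$ the randomized block algorithm has competitive ratio at most
\[
1+\frac{\tau-1/p}{w+1}.
\]

\head{Proof:} See Appendix C.

\subsection{Lower Bounds}

Put $b=\lceil1/p\rceil$, so that $b\le\tau$, and let $\kappa(0)=1$.

\head{Theorem 4:} Suppose a randomized algorithm with window $w$ is $c$-competitive on unit demands of weight at most $p$.
\begin{itemize}
\item[(a)] We have $c\ge\kappa\bigl(\lfloor(\tau-b)/(w+1)\rfloor\bigr)$.
\item[(b)] If $\tau\ge3b-1$ and $w<k\tau$ for an integer $k\ge1$, then $c\ge1+1/(4k+1)$.
\end{itemize}

\head{Theorem 5:} Suppose a deterministic algorithm with window $w$ is $c$-competitive on unit demands of weight at most $p$.
\begin{itemize}
\item[(a)] If $w=0$, then $c\ge\min(p\tau,2-p)$. If also $p\ge1/\varphi_\tau$, then $c\ge\varphi_\tau-(1-p)$.
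\item[(b)] If $w<\tau$ and $p\tau\ge(2m)^m$ for an integer $m\ge2$, then $c\ge2-4/(m+2)$.
\end{itemize}

\head{Proof:} See Appendices D and E.

\head{Corollary 2:} The best competitive ratios under \eqref{eq:assume} satisfy the following.
\begin{itemize}
\item[(i)] If $w=0$ and $1/p$ is an integer, the best randomized ratio is exactly $\kappa(\tau-1/p)$.
\item[(ii)] If $w=0$, the best deterministic ratio is $p\tau$ when $p(\tau+1)\le2$. It equals $\varphi_\tau$ at $p=1$ and tends to $\varphi_\tau$ as $p\to1$.
\item[(iii)] As $p\tau\to\infty$, the best deterministic ratio tends to $2$, uniformly over $w<\tau$.
\item[(iv)] If $\tau\ge3b-1$, the best randomized ratio is $1+\Theta(\min(1,\tau/(w+1)))$, with absolute constants.
\end{itemize}

\head{Proof:} Part (i) follows from Theorems 1 and 4(a). Parts (ii) and (iii) follow from Theorems 2 and 5. Part (iv) follows from Theorems 1, 3 and 4(b), with $k=\lceil(w+1)/\tau\rceil$. \hfill$\square$

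\section{Numerical Comparison}

The table evaluates the guarantees for $\tau=12$, the cycle length used in \cite{SP}. Its entries are rounded values of the formulas, not simulation results. The randomized rows take the better of Theorems 1 and 3.

\begin{center}\small
\begin{tabular}{l|ccc}
 & $p=0.8$ & $p=1/4$ & $p=1/8$\\\hline
Formula \eqref{eq:SP}, $w=0$ & 2 & 2 & 2\\
Deterministic, $w=0$ & 1.9998 & 1.9998 & 1.5\\
Randomized, $w=0$ & 1.542 & 1.530 & 1.415\\
Randomized, $w=11$ & 1.542 & 1.530 & 1.333\\
Randomized, $w=47$ & 1.224 & 1.167 & 1.083
\end{tabular}
\end{center}

The experiments of \cite{SP} use $p=0.8$. There \eqref{eq:SP} is at least $1.8$ for every $w<12$, so Theorem 1 gives a better guarantee with no prediction. The randomized entries for $w=0$ in the last two columns are optimal.

\section{Discussion and Extensions}

For fully online brokers, general revenue functions are no harder than unit demands in the cases covered by Corollary 2(i) and (ii). The upper bounds allow any number of VMs and non-concave revenue, yet the matching lower bounds never need more than one active VM.

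When $\tau\ge3b-1$, a forecast of one billing cycle does not bring the ratio close to $1$. In this range, for small $\epsilon$, a window of order $\tau/\epsilon$ is necessary and sufficient for the randomized ratio $1+\epsilon$. The reason is that a purchase also fixes an expiry time, whose consequences lie beyond the cycle.

Several questions remain open. For $0<w<\tau$ we do not determine the exact ratios in general. For $w=0$ and non-integer $1/p$, we only place the best randomized ratio between $\kappa(\lfloor n\rfloor)$ and $\kappa(n)$. The exact deterministic ratio for intermediate $p$ is also left open, as is the question whether $\varphi_\tau$ can be attained in polynomial time for non-concave revenue.

\section*{APPENDIX}

\subsection*{A. Proof of Theorem 1}

We use the constants in \eqref{eq:const}. Call the levels $a+1,\dots,k$ treated in one pass of Steps 3--5 a \emph{group}. We first prove three lemmas.

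\head{Lemma 1:} Let $(a,k]$ be a group with threshold $P$, and write $s_j=s_j(P)$. Then
\begin{equation}\label{eq:suffix}
\sum_{j=i+1}^{k}s_j\le\sum_{j=i+1}^{k}r_{t,j}\qquad(a\le i<k).
\end{equation}
If $P<\bar P$, equality holds for $i=a$. Moreover, $s_j\le p$ and $s_j<1$ throughout the group.

\head{Proof:} For $i=a$, \eqref{eq:suffix} says $S_k(P)\ge0$. For $i>a$, it says $S_k(P)\ge S_i(P)$. Both hold by construction.

Suppose $P<\bar P$. We claim that $P<Q$ in this pass. For the first group this holds because $Q=\bar P$. For a later group, $a$ was the largest maximizer in the previous pass, so all the new sums are negative at $Q$, and the claim follows. The maximum of the sums is thus negative immediately to the right of $P$. By continuity it is zero at $P$, which gives the equality.

Finally, $U_j(P)\subseteq U_k(P)$, so $s_j\le s_k\le r_{t,k}\le p$ by \eqref{eq:suffix} with $i=k-1$. Also $s_j\le P/(\beta+P)<1$. \hfill$\square$

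\head{Lemma 2:} Let $\lambda(u)=\max\bigl(1,\,cny/(\beta+u)\bigr)$. Then $\mu\ge0$, $0<\bar P\le1$, and
\begin{gather}
cs\le\mu-cny\ln(1-s)\quad(0\le s\le p,\ s<1),\label{eq:tangent}\\
\int_0^{\bar P}\lambda(u)\,du+\tau\mu=c.\label{eq:total}
\end{gather}

\head{Proof:} The function $h(s)=s+ny\ln(1-s)$ increases up to $s=1-ny$ and decreases afterwards. If $y=1/(n+1)$, then $1-ny=y$. Otherwise $y=p<1-ny$. In both cases $y$ maximizes $h$ over the range in \eqref{eq:tangent}. Since $\mu=ch(y)$, this proves \eqref{eq:tangent}. Taking $s=0$ gives $\mu\ge0$, so $\bar P\le1$.

The definition of $c$ gives $\beta=cny(1-y)^n$. Put $u_0=cny-\beta>0$. Using $\mu\ge0$, $y\le p$ and $\ln(1-y)\le-y$, we get
\[
\mu/p\le c\bigl(1+n\ln(1-y)\bigr)\le c(1-ny)=1-u_0.
\]
Hence $\bar P\ge u_0$. We have $\lambda(u)=cny/(\beta+u)$ below $u_0$ and $\lambda(u)=1$ above it. Therefore
\[
\int_0^{\bar P}\lambda=-cn^2y\ln(1-y)+c(1-ny)-\frac{\mu}{p}.
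\]
The right side equals $c-n\mu-\mu/p=c-\tau\mu$. \hfill$\square$

\smallskip
Let $U_{t,j}$ be the set $U_j(P_j)$ of slot $t$, and let it be empty for $j>D_t$. The thresholds are nonincreasing in $j$. So $U_{t,j}$ is exactly the set of seeds that buy a VM of height $j$ in slot $t$. Also, $x_t(u)\ge j$ for every $u\le P_j$.

\head{Lemma 3:} For every slot $t$ and integer $z\ge0$,
\[
\mathbb E[v_t+F_t(x_t)]\le cF_t(z)+\mu z+\sum_{j=1}^{z}\int_{U_{t,j}}\lambda(u)\,du.
\]

\head{Proof:} By the preceding remarks, the left side is at most $\sum_{j\le D_t}K_j$, where
\[
K_j=|U_{t,j}|+(1-P_j)r_{t,j}=(\beta+P_j)s_j+(1-P_j)r_{t,j}.
\]
We show that in each group the sum of the $K_j$ is covered by charging $c\,r_{t,j}$ to each level $j>z$ and $\mu+\int_{U_{t,j}}\lambda$ to each level $j\le z$. Let $P$ be the threshold of the group. Its levels above $z$ form a suffix, possibly empty, so \eqref{eq:suffix} applies to them.

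\textit{Case 1 ($P<\bar P$):} The equality in Lemma 1 gives $\sum K_j=c\sum s_j$ over the group. By \eqref{eq:suffix}, the terms $cs_j$ with $j>z$ are covered by their charges. For $j\le z$, the set $U_{t,j}$ lies in $(0,P]$ and $1/(\beta+u)$ is decreasing. Hence
\[
\int_{U_{t,j}}\lambda\ge cny\int_{P-|U_{t,j}|}^{P}\frac{du}{\beta+u}=-cny\ln(1-s_j).
\]
Lemma 1 and \eqref{eq:tangent} now give $cs_j\le\mu+\int_{U_{t,j}}\lambda$.

\textit{Case 2 ($P=\bar P$):} Over the levels $j>z$, \eqref{eq:suffix} gives $\sum K_j\le(\beta+1)\sum r_{t,j}=c\sum r_{t,j}$. For $j\le z$, we have $|U_{t,j}|\le\int_{U_{t,j}}\lambda$ and $(1-\bar P)r_{t,j}\le(1-\bar P)p=\mu$.

Summing over the groups and using $\mu\ge0$ proves the lemma. \hfill$\square$

\smallskip
Now let $v^*$ be an optimal schedule, with $N^*$ purchases and total demand loss $R^*$. Apply Lemma 3 with $z=x_t^*$ and sum over $t$. We have $\sum_tx_t^*\le\tau N^*$. By Proposition 1, each seed belongs to at most $N^*$ of the sets $U_{t,j}$ with $j\le x_t^*$. Seeds above $\bar P$ belong to none. With \eqref{eq:total}, this gives
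\[
\mathbb E[L]\le cR^*+\Bigl(\tau\mu+\int_0^{\bar P}\lambda\Bigr)N^*=c\,\OPT.
\]
Theorem 1 follows. \hfill$\square$

\subsection*{B. Proof of Theorem 2}

For an optimal schedule, $F_t(0)\le F_t(x_t^*)+px_t^*$. So never buying loses at most $R^*+p\tau N^*\le p\tau\OPT$.

For Algorithm \ref{alg:det}, put $c=\varphi_\tau$. The defining equation gives
\begin{equation}\label{eq:phi}
\sum_{k=0}^{\tau-1}c^{k-\tau}=1,\qquad c^{-\tau}=2-c.
\end{equation}
Let $\delta_t=G_t-G_{t-1}\ge0$. We prove by induction on $t$ that Step 3 has a solution and that
\begin{equation}\label{eq:rent}
F_t(x_t)\le\delta_t.
\end{equation}

Assume both statements for all slots before $t$. In particular, $L_s\le cG_s$ for $s<t$. Fix an optimal schedule $v^*$ for $F_1,\dots,F_t$, and let $H_s$ be its loss through slot $s$. Then $H_s$ is nondecreasing, $H_s\ge G_s$, and $H_t=G_t$. Consequently
\[
F_t(x_t^*)\le H_t-H_{t-1}\le\delta_t.
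\]
Call a slot $s\in[1,t]$ \emph{blocked} if
\begin{equation}\label{eq:blocked}
L_{s-1}+(x_s^*-x_s^-)+F_s(x_s^*)>cG_s.
\end{equation}

If $s<t$ is not blocked, then $x_s\ge x_s^*$. Indeed, either $x_s^-\ge x_s^*$, or $v=x_s^*-x_s^-$ is allowed in Step 3.

Suppose $t$ is not blocked. If $x_t^-<x_t^*$, then $v=x_t^*-x_t^-$ is allowed. Otherwise $v=0$ is allowed, because
\[
L_{t-1}+F_t(x_t^-)\le cG_{t-1}+\delta_t\le cG_t.
\]
In both cases Step 3 has a solution and $x_t\ge x_t^*$, which gives \eqref{eq:rent}. It remains to prove that $t$ is not blocked.

Let $B_s$ be the sum of $\delta_i$ over the blocked slots $i\le s$. Define
\begin{gather*}
E_s=H_s+B_s-cG_s,\qquad C_s=B_s-(c-1)G_s,\\
M_s=\sum_{k=0}^{\tau-1}c^{k-\tau}\min_{s-k\le i\le s}E_i.
\end{gather*}
All three vanish for $s\le0$. We have $C_s\le E_s$ and $C_t=E_t$. By \eqref{eq:phi}, we also have $M_s\le E_s$.

\head{Lemma 4:} If $s$ is blocked, then $E_s>E_{s-\tau}+\delta_s$.

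\head{Proof:} By the definition of $x_s^-$,
\[
L_{s-1}-x_s^-=L_{s-\tau}+\sum_{i=s-\tau+1}^{s-1}F_i(x_i).
\]
Here $L_{s-\tau}\le cG_{s-\tau}$. Each $F_i(x_i)$ is at most $\delta_i$ if $i$ is blocked, and at most $F_i(x_i^*)$ otherwise. Furthermore,
\[
x_s^*+\sum_{i=s-\tau+1}^{s}F_i(x_i^*)=H_s-H_{s-\tau}.
\]
Substituting into \eqref{eq:blocked} gives
\[
cG_s<cG_{s-\tau}+H_s-H_{s-\tau}+B_{s-1}-B_{s-\tau}.
\]
Since $B_{s-1}=B_s-\delta_s$, this is the claim. \hfill$\square$

\head{Lemma 5:} For $0\le s\le t$ we have $M_s\ge C_s$, with strict inequality if $s$ is blocked.

\head{Proof:} We use induction on $s$, starting from $M_0=C_0=0$. For $s\ge1$ and $0\le k\le\tau-1$, put
\begin{gather*}
z=\min_{s-\tau\le i\le s-1}E_i,\qquad\Delta=E_s-z,\\
a_k=\min_{s-1-k\le i\le s-1}E_i-z.
\end{gather*}
Then $0\le a_k\le E_{s-1}-z$ and $a_{\tau-1}=0$. Since the weights sum to $1$,
\begin{align*}
M_{s-1}-z&=\sum_{k=0}^{\tau-2}c^{k-\tau}a_k,\\
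M_s-z&=c^{-\tau}\Delta+\sum_{k=0}^{\tau-2}c^{k+1-\tau}\min(\Delta,a_k).
\end{align*}
Writing $\theta_k=c\min(\Delta,a_k)-a_k$, we obtain
\begin{equation}\label{eq:dM}
M_s-M_{s-1}=c^{-\tau}\Delta+\sum_{k=0}^{\tau-2}c^{k-\tau}\theta_k.
\end{equation}

\textit{Case 1 ($s$ is blocked):} Lemma 4 gives $\Delta>\delta_s$. Also $E_s-E_{s-1}\ge-(c-1)\delta_s$, so
\[
a_k\le\Delta+(c-1)\delta_s\le c\Delta.
\]
Thus every $\theta_k\ge0$. By \eqref{eq:phi} and \eqref{eq:dM},
\[
M_s-M_{s-1}>(2-c)\delta_s=C_s-C_{s-1}.
\]

\textit{Case 2 ($s$ is not blocked):} If $\Delta\le0$, then $M_s=E_s\ge C_s$. Suppose $\Delta>0$. Now $E_s-E_{s-1}\ge-c\delta_s$, so $a_k\le\Delta+c\delta_s$, and hence $\theta_k\ge-c\delta_s$. The weights of the $\theta_k$ in \eqref{eq:dM} sum to $1-1/c$. Therefore
\[
M_s-M_{s-1}\ge-(c-1)\delta_s=C_s-C_{s-1}.
\]
This completes the induction on $s$. \hfill$\square$

\smallskip
If $t$ were blocked, Lemma 5 would give $C_t<M_t\le E_t=C_t$, which is impossible. Theorem 2 follows. \hfill$\square$

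\subsection*{C. Proof of Theorem 3}

VMs left over from earlier blocks can only reduce the demand loss. So the algorithm loses at most the sum of the block optima. We bound this sum by modifying an optimal schedule with $N^*$ purchases and demand loss $R^*$.

Extend the block boundaries beyond $T$. They cut the life of each VM into pieces. A piece of length $\ell$ can be replaced by a VM bought in its first slot, at cost $1$. It can also be dropped, which adds at most $p\ell$ to the demand loss. Hence the sum of the block optima is at most $R^*$ plus the sum of $\omega(\ell)=\min(1,p\ell)$ over all pieces.

An uncut VM contributes $\omega(\tau)=1$. Insert its cuts one at a time. Splitting a piece into lengths $\ell$ and $\ell'$ adds $\omega(\ell)+\omega(\ell')-\omega(\ell+\ell')$. As $\omega$ is concave, this amount is nondecreasing in both $\ell$ and $\ell'$. So a cut after the $i$th slot of the VM adds at most $\omega(i)+\omega(\tau-i)-1$. Each such cut occurs with probability $1/(w+1)$.

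The trapezoid rule underestimates the integral of a concave function, so
\[
\sum_{i=1}^{\tau-1}\omega(i)+\frac12\le\int_0^\tau\omega=\tau-\frac1{2p}.
\]
It follows that
\[
\sum_{i=1}^{\tau-1}\bigl(\omega(i)+\omega(\tau-i)-1\bigr)\le\tau-\frac1p=n.
\]
Thus $\mathbb E[L]\le R^*+\bigl(1+n/(w+1)\bigr)N^*$. \hfill$\square$

\subsection*{D. Proof of Theorem 4}

\textit{Part (a).} The construction extends the finite-horizon ski-rental input (compare \cite{HJS}) by using two weights and leaving gaps that defeat the window.

Let $k=\lfloor(\tau-b)/(w+1)\rfloor$. We may assume $k\ge1$. Put $y=\min(p,1/(k+1))$. The \emph{full input} has a demand of weight $y$ in each slot $t_i=1+(i-1)(w+1)$, $1\le i\le k$. It then has $b$ consecutive demands of weight $1/b$, starting in slot $1+k(w+1)$. One VM covers the whole input.

Let $q_i$ be the probability that, on the full input, the algorithm has bought a VM in or before slot $t_i$. Up to that slot it cannot distinguish the full input from the input with only the first $i$ demands. The latter has optimum at most $iy$, so
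\[
q_i+y\sum_{l\le i}(1-q_l)\le c\,iy.
\]
Put $W_i=c-1+y\sum_{l\le i}(c-1+q_l)$. The last inequality says $c-1+q_i\le W_i$. Hence $W_i-W_{i-1}\le yW_i$, and so
\[
W_k\le(c-1)(1-y)^{-k}.
\]
On the full input the algorithm either buys a VM or loses all of the last $b$ demands. Therefore
\[
c\ge1+y\sum_{l\le k}(1-q_l)=c+cky-W_k.
\]
Together these give $cky(1-y)^k\le c-1$, that is, $c\ge\kappa(k)$.

\smallskip
\textit{Part (b).} Put $h=\tau-b$, and let burst $i\ge0$ occupy slots $ih+1,\dots,ih+b$. Each demand in burst $0$ has weight $1/(2b)$. Each demand in a later burst has weight $1/b$.

One VM can cover two consecutive bursts. The hypothesis $\tau\ge3b-1$ gives $2h\ge\tau+b-1$. So a VM bought by the end of burst $i$ expires before burst $i+2$.

The \emph{short input} consists of bursts $0,\dots,2k-1$ and has optimum at most $k$. The \emph{long input} adds burst $2k$ and has optimum at most $k+\frac12$. The two agree through slot $2kh\ge b+k\tau-1\ge b+w$. Hence the probability $q$ of a purchase in slots $1,\dots,b$ is the same for both.

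Each of the $k$ odd bursts costs at least $1$, through its weight or through a VM that meets no other odd burst. If there is no purchase by slot $b$, burst $0$ adds $\frac12$. If there is one, the long input costs at least $k+1$: count that VM and the bursts $2,4,\dots,2k$. Thus
\[
ck\ge k+\frac{1-q}{2},\qquad c\Bigl(k+\frac12\Bigr)\ge k+\frac{1+q}{2}.
\]
Adding gives $c\ge(4k+2)/(4k+1)$. \hfill$\square$

\subsection*{E. Proof of Theorem 5}

\textit{Part (a).} Present demands of weight $p$ until the algorithm buys, for at most $\tau$ slots. If it never buys, its ratio is at least $p\tau$. If it buys in slot $i$, its ratio is at least
\[
\frac{1+(i-1)p}{\min(1,ip)}\ge2-p.
\]

Now write $\varphi=\varphi_\tau$ and suppose $p\ge1/\varphi$. Present weight $\varphi^{-i}$ in each slot $i<\tau$ and weight $p$ in slot $\tau$, again stopping after the first purchase. A purchase in slot $i<\tau$ gives loss at least
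\[
1+\sum_{l=1}^{i-1}\varphi^{-l}=\varphi\sum_{l=1}^{i}\varphi^{-l}\ge\varphi\,\OPT.
\]
Otherwise the algorithm loses $1-\varphi^{-\tau}=\varphi-1$ before slot $\tau$ and at least $p$ in that slot, while $\OPT\le1$.

\smallskip
\textit{Part (b).} The adversary starts a new burst just as each VM of the algorithm expires. Each burst is much shorter than the previous one, so a slightly later purchase would have covered it.

Put $k=\lceil1/(mp)\rceil$. Since $m\ge2$ and $p\le1$, we have $k\le1/p$, and hence $k(2m)^m\le\tau$. Put $h_i=(2m)^{m-i}$ for $1\le i\le m$, and $t_0=0$. Given $t_{i-1}$, \emph{burst $i$} is planned as $2mk$ demands of weight $1/(mk)\le p$, in the slots
\[
t_{i-1}+\tau+lh_i,\qquad0\le l<2mk.
\]
Its total weight is $2$, and one VM can cover it.

Suppose $i<m$ and the algorithm buys after slot $t_{i-1}$ but no later than the last planned slot of burst $i$. Let $t_i$ be the first such purchase slot. Cancel any demands of burst $i$ from slot $t_i+\tau$ onwards, and plan burst $i+1$. This is legitimate because in slot $t_i$ the algorithm has seen only the slots up to $t_i+w<t_i+\tau$. In all other cases burst $i$ is the last one. Let $N\le m$ be the number of bursts. As the algorithm is deterministic, this procedure defines a fixed input.

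\emph{The algorithm's loss.} For $i<N$, let $a_i$ be the weight of the demands of burst $i$ before slot $t_i$. The algorithm has no active VM at these demands. Put $A=\sum_{i<N}(1+a_i)\ge N-1$. After slot $t_{N-1}$, the algorithm either buys again or loses all of burst $N$, so $L\ge A+1$. If $N<m$, it does lose all of burst $N$, so $L\ge A+2$.

\emph{The optimal loss.} For $i<N$, consider a VM bought in slot $t_i+kh_i$. It covers burst $i+1$, because that burst starts in slot $t_i+\tau$ and $2mkh_{i+1}=kh_i\le\tau$. It also covers every demand of burst $i$ from its purchase onwards. At most $k$ demands of burst $i$ lie in $[t_i,t_i+kh_i)$, and their weight is at most $1/m$. So the pair of bursts $(i,i+1)$ can be handled with loss at most $1+a_i+1/m$.

Form one schedule from the pairs with $i$ odd and another from the pairs with $i$ even. Counted over both schedules, exactly two bursts are left unpaired. Cover each with one VM. Adding the two losses gives
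\[
2\OPT\le A+2+\frac{N-1}{m}.
\]
If $N<m$, the right side is at most $(1+1/m)L$. If $N=m$, then $L\ge m$, and the right side is at most $L+2\le(1+2/m)L$. In both cases
\[
\frac{L}{\OPT}\ge\frac{2m}{m+2}=2-\frac4{m+2}.
\]
Theorem 5 follows. \hfill$\square$

\end{document}
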